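# SHARP LIMITS ON HESSIAN GROWTH FOR A LINE SEARCH FILTER SEQUENTIAL ADAPTIVE CUBIC REGULARISATION ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The line search filter sequential adaptive cubic regularisation algorithm (LsFSARC) of Pei, Wang, Song, Gao and Zhu was analysed for bounded matrices $H_k$ that are positive semidefinite on the null space of the constraint Jacobian. We determine how far boundedness can be relaxed to $\|H_k\|\le M_k$, with $M_k$ nondecreasing. We assume bounded iterates, regular constraints, compatible normal steps near the feasible set, and a regularisation parameter that is bounded below and not raised by restoration. For affine constraints and a feasible start, global convergence is guaranteed if and only if $\sum M_k^{-4/3}=\infty$. Thus the linear growth tolerated by trust-region methods can cause failure on a convex problem. For nonlinear constraints and switching exponents $1\le\omega\le5$, $\varsigma>2$, convergence is guaranteed if and only if $\liminf M_k^E/k=0$, where $E=E(\omega,\varsigma)\ge2$ is explicit. In the same range we find the critical exponent when restoration steps are of the order of the constraint violation. The counterexamples hold for every $\omega\ge1$.

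## 1. Introduction

Many optimization algorithms work with Hessian approximations for which no uniform bound is known. For trust-region methods this does little harm. Powell [9] proved global convergence when $\|H_k\|$ grows linearly in $k$. More generally, $\sum 1/M_k=\infty$ suffices for a nondecreasing bound $M_k$ [11]. Grapiglia, Yuan and Yuan [5] allowed linear growth in a framework that includes adaptive regularisation with cubics (ARC) [1], and further results appear in [3, 10]. The same series condition suffices for unconstrained Armijo line search with uniformly positive definite matrices, where each step gains a multiple of $\|g_k\|^2/M_k$.

Pei et al. [8] combined ARC with the line search filter method of Wächter and Biegler [12] to solve equality constrained problems. Their algorithm, LsFSARC, solves one cubic subproblem per iteration and updates the regularisation parameter only after backtracking. Its filter uses a Lagrangian with least-squares multipliers. An advantage stressed in [8] is that the reduced matrices need only be semidefinite, but they are assumed to be bounded. The later sequential cubic method of Dimou and O'Neill [2] uses exact Hessians. We know of no analysis of LsFSARC with unbounded matrices.

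In this paper we find the growth that LsFSARC tolerates. For the exponents $\omega\ge1$ and $\varsigma>2$ of its switching condition, put

$$
\begin{aligned}
a&=\max\Big\{\frac23,\ \frac{3\omega+1}{3\varsigma},\ \frac{3\omega-2}{3(\varsigma-1)}\Big\},\\
b&=\max\Big\{\frac{2(2\varsigma+1-\omega)}{3(\omega+1)},\ \frac43,\ a+\frac13\Big\},\\
b'&=b+\max\Big\{0,\ \frac\omega\varsigma-\frac23\Big\}.
\end{aligned}\tag{1.1}
$$

Under the assumptions of Section 3, Theorems 3.1 and 4.1 give the following. Convergence in the last two rows is proved for $\omega\le5$.

| Setting | Convergence is guaranteed |
|---|---|
| Affine constraints, feasible start | if and only if $\sum M_k^{-4/3}=\infty$ |
| Nonlinear constraints, arbitrary restoration | if and only if $\liminf M_k^{a+b}/k=0$ |
| Restoration steps $O(\Vert c(x_k)\Vert)$, $M_k=(k+1)^p$ | if $p<1/b'$, and not if $p>1/b'$ |

No choice of parameters admits linear growth. The critical growth exponent in the second row is at most $1/2$, with equality exactly when $2\varsigma=3\omega+1$.

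The loss has a simple source. Suppose that the tangential step has directional derivative $-D$. Uniform positive definiteness bounds its length by $O(D^{1/2})$, whereas the cubic term gives only $O(D^{1/3})$. Backtracking may then gain as little as $D^{4/3}$, and the ratio test does not detect this, because it sees only the shortened step. With nonlinear constraints, the filter and the derivative of the multipliers cause further losses.

Our convergence proof makes the arguments of [8, 12] quantitative. The idea of prescribing nearly orthogonal descent directions and fitting matrices to them is familiar from the counterexamples for Newton's method of Mascarenhas [7] and of Jarre and Toint [6].

Section 2 states the algorithm and Section 3 proves convergence. Section 4 constructs the counterexamples, and Section 5 discusses what remains open.

**Notation.** Norms are Euclidean. We write $r\lesssim s$ if $r\le Cs$ with $C$ independent of $k$ and, in Section 4, of the scale $\nu$. We write $r\asymp s$ if also $s\lesssim r$. The index $k$ is often dropped within one iteration.

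## 2. Line search filter sequential ARC algorithm

Consider the problem
$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad c(x)=0 .$$
Let $g=\nabla f$, let $A$ be the Jacobian of $c$, and set
$$P=I-A^T(AA^T)^{-1}A,\qquad \lambda=(AA^T)^{-1}Ag,\qquad \ell=f-\lambda^Tc,\qquad h=\|c\|.$$
A KKT point is a point where $Pg=0$ and $h=0$.

The normal step $n_k=-A_k^T(A_kA_k^T)^{-1}c(x_k)$ is *compatible* if
$$\|n_k\|\le\beta_1\min\{1,\beta_2\sigma_k^{-\beta_3/2}\}\,\sigma_k^{-1/2}.\tag{2.1}$$
The tangential step $t_k$ minimises
$$g_k^Tt+\tfrac12t^TH_kt+\tfrac13\sigma_k\|t\|^3\tag{2.2}$$
over $\ker A_k$, or over a subspace of it that contains $P_kg_k$. Here $H_k$ is positive semidefinite on $\ker A_k$. Put
$$d_k=n_k+t_k,\quad \Delta_k=\|d_k\|,\quad D_k=-g_k^Tt_k,\quad \delta_k=D_k+(\nabla\lambda_k^Td_k)^Tc(x_k).$$
Since $\nabla\ell=Pg-\nabla\lambda\,c$, we have $\delta_k=-\nabla\ell(x_k)^Td_k$. Moreover,
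$$
D_k=t_k^TH_kt_k+\sigma_k\|t_k\|^3\ \ge\ \frac{\|P_kg_k\|}{6\sqrt2}\min\Big\{\frac{\|P_kg_k\|}{1+\|H_k\|},\ \frac12\sqrt{\frac{\|P_kg_k\|}{\sigma_k}}\Big\}.\tag{2.3}
$$
The equality expresses optimality along $t_k$. The right side is the Cauchy lower bound on the decrease of (2.2) [1, Lemma 2.1], and that decrease is at most $D_k$.

The line search model is
$$m_k(\alpha)=-\alpha\delta_k+\tfrac12\alpha^2t_k^TH_kt_k+\tfrac13\alpha^3\sigma_k\|t_k\|^3 .$$
By (2.3),
$$\alpha\delta_k-\tfrac12\alpha^2D_k\le-m_k(\alpha)\le\alpha\delta_k\qquad(0\le\alpha\le1).\tag{2.4}$$
The switching condition and the Armijo condition are
$$m_k(\alpha)<0\quad\text{and}\quad(-m_k(\alpha))^\omega(\alpha/\sqrt{\sigma_k})^{1-\omega}>\kappa_hh_k^\varsigma,\tag{2.5}$$
$$\ell(x_k+\alpha d_k)\le\ell_k+\mu\, m_k(\alpha).\tag{2.6}$$

Let $\mathcal A$ be the set of iterations entered in the filter, and let $\beta=1-\gamma_h$. A point $x$ is *acceptable* if $h(x)<h_{\max}$ and
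$$h(x)\le\beta h_j\quad\text{or}\quad\ell(x)\le\ell_j-\gamma_\ell h_j\tag{2.7}$$
for every $j$ entered so far. The smallest permitted step size is
$$\alpha_k^{\min}=\mu_\alpha\min\Big\{\gamma_h,\ \frac{\gamma_\ell h_k}{\delta_k},\ \frac{\kappa_hh_k^\varsigma\sigma_k^{1-\omega}}{\delta_k^\omega}\Big\}$$
if $\delta_k>0$, and $\alpha_k^{\min}=\mu_\alpha\gamma_h$ otherwise.

The constants satisfy $\mu,\gamma_h,\gamma_\ell,\kappa_h,\beta_3\in(0,1)$, $\mu_\alpha,\beta_1\in(0,1]$, $\beta_2>0$, $0<\eta_1<\eta_2<1$, $1<\gamma_1<\gamma_2$ and $0<\omega_1\le\omega_2<1$.

**Algorithm 2.1 (LsFSARC).**

- **Step 0.** Choose $x_0$, $\sigma_0\ge\sigma_{\min}>0$ and $h_{\max}>h(x_0)$. Set $k=0$ and $\mathcal A=\emptyset$.
- **Step 1.** Stop at a KKT point. If (2.1) fails, go to Step 4. Otherwise compute $d_k$ and set $\alpha=1$.
- **Step 2.** If $\alpha<\alpha_k^{\min}$, go to Step 4. Accept $x_k+\alpha d_k$ if it is acceptable and one of the following holds:
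  - (2.5) and (2.6) both hold;
  - (2.5) fails and (2.7) holds with $j=k$, in which case $k$ is added to $\mathcal A$.

  Otherwise choose a new step size in $[\omega_1\alpha,\omega_2\alpha]$ and repeat Step 2.
- **Step 3.** Set $\alpha_k=\alpha$ and $x_{k+1}=x_k+\alpha d_k$. Let $\rho_k=(\ell_{k+1}-\ell_k)/m_k(\alpha)$ if $m_k(\alpha)<0$, and $\rho_k=-\infty$ otherwise. Choose $\sigma_{k+1}$ in $[\sigma_{\min},\sigma_k]$ if $\rho_k\ge\eta_2$, in $(\sigma_k,\gamma_1\sigma_k]$ if $\eta_1\le\rho_k<\eta_2$, and in $(\gamma_1\sigma_k,\gamma_2\sigma_k]$ otherwise. Increase $k$ and go to Step 1.
- **Step 4 (restoration).** Add $k$ to $\mathcal A$. Find an acceptable $x_{k+1}$ with $h_{k+1}<h_k$, and choose $\sigma_{k+1}\in[\sigma_{\min},\sigma_k]$. Increase $k$ and go to Step 1.

This statement settles some details of [8]. Condition (2.5) has the form used in the proofs there. The displayed definition in [8] has the opposite power of $\alpha$, and the two agree for $\omega=1$. We also follow those proofs and [12] for the bound $\sigma_{\min}$, the exponents in $\alpha_k^{\min}$ and the filter updates. The choice of $\sigma_{k+1}$ after restoration is left open in [8], and we require that it not increase.

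## 3. Global convergence

Fix a nondecreasing sequence $M_k\ge1$. A *run* is an infinite sequence of iterations of Algorithm 2.1 that satisfies the following.

**Assumptions G.**

- (G1) The iterates lie in a compact set $X$ on which $A$ has full row rank.
- (G2) The functions $f$, $c$ and $\lambda$ have Lipschitz first derivatives on a neighbourhood of $X$.
- (G3) $\|H_k\|\le M_k$ for all $k$.
- (G4) $H_k$ is positive semidefinite on $\ker A_k$.
- (G5) There is $h_c>0$ such that (2.1) holds whenever $h_k\le h_c$.

Apart from (G3), these correspond to the assumptions of [8], with the regularity of $\lambda$ used there made explicit. A run is *convergent* if
$$\lim h_k=0\quad\text{and}\quad\liminf\|P_kg_k\|=0.$$
It has *local restoration* if $\|x_{k+1}-x_k\|\lesssim h_k$ in Step 4. Constants in this section may depend on the run.

### 3.1. Preliminary results

In every compatible iteration, (2.1), (2.3) and $D\le\|g\|\|t\|$ give
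$$h\asymp\|n\|\le\Delta\lesssim\sigma^{-1/2}\lesssim1,\qquad \sigma\|t\|^3\le D\lesssim\Delta,\qquad|\delta-D|\lesssim h\Delta.\tag{3.1}$$
By (G1) and (G2),
$$
\begin{aligned}
\ell(x_k+\alpha d_k)&\le\ell_k-\alpha\delta+C\alpha^2\Delta^2,\\
h(x_k+\alpha d_k)&\le(1-\alpha)h_k+C\alpha^2\Delta^2.
\end{aligned}\tag{3.2}
$$
These bounds hold for all $\alpha$ below a fixed positive constant. After enlarging $C$, they also hold for the accepted step size, because $x_{k+1}\in X$.

If $h_k=0$, then $\delta_k=D_k>0$, $\alpha_k^{\min}=0$, and (2.5) holds for every $\alpha\in(0,1]$. Hence $k\notin\mathcal A$. It follows that
$$W_k=\min\big(\{h_{\max}\}\cup\{\beta h_j:j\in\mathcal A,\ j<k\}\big)>0.$$
Put $\bar h_k=\max\{h_k,W_k\}$. For a small constant $\theta\in(0,1)$, call $\alpha>0$ *safe* if
$$\delta>0,\qquad\alpha\le\theta,\qquad\alpha(D+\Delta^2)\le\theta\delta,\qquad\alpha\Delta^2\le\theta\bar h_k.$$

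**Lemma 3.1.** *If $\theta$ is small enough, every safe step size satisfies (2.6) and gives an acceptable point. Moreover, if $k\notin\mathcal A$, then $\alpha_k/\omega_1$ is not safe.*

*Proof.* For safe $\alpha$, (3.2) and (2.4) give
$$\ell(x_k+\alpha d_k)-\ell_k\le-\mu\alpha\delta\le\mu m_k(\alpha).$$
If $h_k\ge W_k/2$, then (3.2) shows that $h$ does not increase either, so the trial point inherits acceptability from $x_k$. If $h_k<W_k/2$, its violation is below $W_k$, so it is again acceptable.

Suppose that $k\notin\mathcal A$ and $\alpha_k/\omega_1$ is safe. Then $\alpha_k<1$, and the preceding trial size $\alpha'\in[\alpha_k/\omega_2,\alpha_k/\omega_1]$ is safe. If $(1-\theta)^\omega\ge\omega_2$, then (2.4) gives
$$(-m_k(\alpha'))^\omega(\alpha')^{1-\omega}\ge(1-\theta)^\omega\alpha'\delta^\omega\ge\alpha_k\delta^\omega\ge(-m_k(\alpha_k))^\omega\alpha_k^{1-\omega}.$$
So $\alpha'$ satisfies (2.5) and would have been accepted, a contradiction. ∎

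The next lemma is the usual filter argument [4], with the entries counted.

**Lemma 3.2.** *Let $0<\eta\le h_{\max}$. The number of $k\in\mathcal A$ with $h_k\ge\eta$ is $O(1/\eta)$, and the sum of their violations is $O(1+\log(h_{\max}/\eta))$.*

*Proof.* If two entries have violations in $(\beta s,s]$, then by (2.7) the later one has a value of $\ell$ smaller by at least $\gamma_\ell\beta s$. Since $\ell$ is bounded on $X$, there are $O(1/s)$ such entries. Sum over the values $s=\beta^ih_{\max}\ge\eta$. ∎

### 3.2. Feasibility

Feasibility needs no restriction on $M_k$. The argument follows [12].

**Lemma 3.3.** *Every run satisfies $h_k\to0$.*

*Proof.* Let $k\notin\mathcal A$. By (2.4) and (3.1), $-m_k(\alpha_k)\lesssim\alpha_k/\sqrt{\sigma_k}$. Hence (2.5) and (2.6) give $\ell_k-\ell_{k+1}\gtrsim h_k^\varsigma$. This proves the claim if $\mathcal A$ is finite.

Otherwise $h_k\to0$ along $\mathcal A$, by Lemma 3.2. Suppose that $h_k\ge\eta>0$ infinitely often. Take a large such $k$, so that $k\notin\mathcal A$, and let $j$ be the next element of $\mathcal A$. Then $h_j<\eta$ and $\ell_k-\ell_j\gtrsim\eta^\varsigma$. Every $k'>j$ with $h_{k'}\ge\eta$ has $\ell_{k'}\le\ell_j$ by (2.7). Repeating the argument contradicts the boundedness of $\ell$. ∎

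### 3.3. Optimality

In Lemmas 3.4–3.7 we suppose that
$$\|P_kg_k\|\ge\epsilon>0\quad\text{for all }k\ge k_0,\tag{3.3}$$
and we consider only $k\ge k_0$.

Choose $\theta_1>0$ so small that $h\Delta\le\theta_1D$ implies $|\delta-D|\le D/4$. Call a compatible iteration *ordinary* if $h\Delta\le\theta_1D$, and *exceptional* otherwise. In an ordinary iteration, $\|t\|^3\lesssim D$ and $h^2\lesssim D\lesssim1$. Therefore
$$-m_k(\alpha)\ge\alpha D/4,\qquad D+\Delta^2\lesssim D^{2/3}.\tag{3.4}$$
For a small constant $\theta_2$, every step size up to
$$\bar\alpha_k=\theta_2\min\{D^{1/3},\ \bar h_kD^{-2/3}\}$$
is then safe. Lemma 3.1 yields
$$\ell_k-\ell_{k+1}\gtrsim\min\{D^{4/3},\ \bar h_kD^{1/3}\}\qquad(k\notin\mathcal A\text{ ordinary}).\tag{3.5}$$

**Lemma 3.4.** *We have $\sigma_k\lesssim M_k^2$, and $D_k\gtrsim1/M_k$ in every compatible iteration.*

*Proof.* Suppose that Step 3 is reached with $\sigma\ge C_1M_k^2$, where $C_1$ is large. By (2.3) and (3.1), $D\gtrsim\sigma^{-1/2}$ and $h\Delta\lesssim1/\sigma$. So the iteration is ordinary. By (3.2) and (3.4),
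$$1-\rho_k\lesssim\Delta^2/D\lesssim\sigma^{-1/2}.$$
Thus $\rho_k\ge\eta_2$. In all cases, then, $\sigma_{k+1}\le\max\{\sigma_k,\gamma_2C_1M_k^2\}$. This proves the first claim, and (2.3) gives the second. ∎

In an exceptional iteration, $\sigma\|t\|^3\le D\lesssim h\Delta$. According as $\|t\|\ge\|n\|$ or not, (3.1) gives
$$\sigma\Delta^2\lesssim h,\qquad\text{or else}\qquad\Delta\asymp h\ \text{ and }\ \sigma\Delta^2\lesssim1.\tag{3.6}$$
In both cases,
$$\Delta^2\lesssim h,\qquad M_k^{-1}\lesssim D\lesssim h\Delta\lesssim\min\{\Delta^2,h^{3/2}\}.\tag{3.7}$$

The next two lemmas explain the exponents $a$ and $b$.

**Lemma 3.5.** *If $k\in\mathcal A$, then $h_k\gtrsim M_k^{-a}$. Consequently $W_k\gtrsim M_k^{-a}$.*

*Proof.* For incompatible iterations use (G5), and for exceptional ones use (3.7). Let $k$ be ordinary, with $0<h\le\theta_3M_k^{-a}$. By (1.1),
$$a\varsigma\ge\omega+\tfrac13,\qquad a(\varsigma-1)\ge\omega-\tfrac23 .$$
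Together with Lemma 3.4, this shows that
$$\frac{\bar\alpha_kD^\omega}{h^\varsigma}\ge\theta_2\min\Big\{\frac{D^{\omega+1/3}}{h^\varsigma},\ \frac{D^{\omega-2/3}}{h^{\varsigma-1}}\Big\}$$
exceeds any given constant once $\theta_3$ is small. Then every $\alpha\in[\omega_1\bar\alpha_k,1]$ exceeds $\alpha_k^{\min}$ and, by (3.4), satisfies (2.5). By Lemma 3.1, the search stops no later than the first trial size that is at most $\bar\alpha_k$. Hence $k\notin\mathcal A$.

The bound on $W_k$ follows because $M_k$ is nondecreasing and the finitely many entries before $k_0$ have positive violations. ∎

**Lemma 3.6.** *Suppose that $\omega\le5$ or that $\{\sigma_k\}$ is bounded. If $k\notin\mathcal A$, then $\ell_k-\ell_{k+1}\gtrsim M_k^{-b}$.*

*Proof.* For ordinary iterations, combine (3.5) with Lemmas 3.4 and 3.5. Let $k$ be exceptional and put $\Phi=-m_k(\alpha_k)$. By (2.6), it suffices to bound $\Phi$ from below. If $\Phi\ge\Delta^2$, then $\Phi\gtrsim1/M_k$ by (3.7). So let $\Phi<\Delta^2$.

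Suppose that $\alpha_k\le\theta_4\sqrt\Phi/\Delta$. Then $\alpha_k\le\theta_4$ and
$$\alpha_k\Delta^2\le\theta_4^2\Phi/\alpha_k\le\theta_4^2\delta.$$
Since $D\lesssim\Delta^2\lesssim h$, the size $\alpha_k/\omega_1$ is safe if $\theta_4$ is small, contrary to Lemma 3.1. Thus $\alpha_k\gtrsim\sqrt\Phi/\Delta$. Substitution in (2.5) gives
$$\Phi^{\omega+1}\gtrsim h^{2\varsigma}(\sigma\Delta^2)^{1-\omega}.$$

In the first case of (3.6), this gives $\Phi\gtrsim h^{(2\varsigma+1-\omega)/(\omega+1)}\gtrsim M_k^{-b}$, because $M_k^{-2/3}\lesssim h\lesssim1$. This case always applies if $\{\sigma_k\}$ is bounded.

In the second case, $h^2\gtrsim1/M_k$ by (3.7), so $\Phi\gtrsim M_k^{-\varsigma/(\omega+1)}$. For $\omega\le5$,
$$b\ge\frac34\cdot\frac{2(2\varsigma+1-\omega)}{3(\omega+1)}+\frac14\cdot\frac43=\frac{\varsigma}{\omega+1}+\frac{5-\omega}{6(\omega+1)}\ge\frac\varsigma{\omega+1}.\qquad∎$$

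**Lemma 3.7.** *With local restoration, $\ell_{k+1}-\ell_k\lesssim M_k^{b'-b}h_k$ for $k\in\mathcal A$.*

*Proof.* For restoration steps, this holds because $\ell$ is Lipschitz on $X$. For exceptional line search steps, (3.1), (3.2) and (3.7) bound the increase by $C(h\Delta+\Delta^2)\lesssim h$. For ordinary ones, the failure of (2.5) gives $\alpha_kD^\omega\lesssim h^\varsigma$. Hence
$$\ell_{k+1}-\ell_k\lesssim\alpha_k^2D^{2/3}\lesssim h\,D^{2/3-\omega/\varsigma}\lesssim M_k^{b'-b}h.\qquad∎$$

**Theorem 3.1.** *A run is convergent in each of the following cases.*

1. *The constraints are affine, $c(x_0)=0$, and $\sum M_k^{-4/3}=\infty$.*
2. *$\omega\le5$ and $\liminf M_k^{a+b}/k=0$.*
3. *$\omega\le5$, restoration is local, and $\liminf M_k^{b'}(1+\log M_k)/k=0$.*

*The condition $\omega\le5$ can be dropped for runs with bounded $\{\sigma_k\}$.*

*Proof.* By Lemma 3.3, it suffices to contradict (3.3).

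In case 1, every iterate is feasible. Thus $\mathcal A=\emptyset$, $\bar h_k=h_{\max}$, and every iteration is ordinary. By (3.5) and Lemma 3.4, $\ell_k-\ell_{k+1}\gtrsim M_k^{-4/3}$. This contradicts the boundedness of $\ell$.

In case 2, Lemmas 3.2 and 3.5 show that the first $N$ iterations contain $O(M_N^a)$ filter entries. By Lemma 3.6, each stretch between entries has length $O(M_N^b)$, as does the stretch after the last one. Hence $N\lesssim M_N^{a+b}$ for all $N$, a contradiction.

In case 3, Lemmas 3.2, 3.5 and 3.7 bound the sum of all increases of $\ell$ up to iteration $N$ by $O(M_N^{b'-b}(1+\log M_N))$. The sum of all decreases obeys the same bound. By Lemma 3.6,
$$N\lesssim M_N^a+M_N^{b'}(1+\log M_N).$$
Since $a\le b'$, this is again a contradiction. ∎

## 4. Counterexamples

Fix arbitrary admissible constants of the algorithm, including $\sigma_0$ and $h_{\max}$. Fix also a backtracking factor $\vartheta\in[\omega_1,\omega_2]$, so that the trial sizes are $1,\vartheta,\vartheta^2,\dots$. In our runs $\sigma_k$ equals $\sigma_0$ or $\bar\sigma=\gamma_2\sigma_0$. Call an iteration *good* if $k\notin\mathcal A$ and $\rho_k\ge1$. After good iterations and after restoration we set $\sigma_{k+1}=\sigma_0$.

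The maxima in (1.1) divide the parameters into three ranges.

| Range | Condition | $a$ | $b$ |
|---|---|---|---|
| I | $3\omega+1\le2\varsigma$ | $\frac23$ | $\frac{2(2\varsigma+1-\omega)}{3(\omega+1)}$ |
| II | $2\varsigma<3\omega+1\le3\varsigma$ | $\frac{3\omega+1}{3\varsigma}$ | $\frac43$ |
| III | $3\omega+1>3\varsigma$ | $\frac{3\omega-2}{3(\varsigma-1)}$ | $a+\frac13$ |

### 4.1. The test problem

Let $x=(u_1,u_2,v,w,y,z)$, with $u_1,u_2,v\in\mathbb R^2$ and $w,y,z\in\mathbb R$. With $Q=[0,\infty)^2$ and $\Lambda=\max\{1,\ 2\cdot12^3\bar\sigma\gamma_h^{-3/2}\}$, define
$$c_i=\|u_i\|-1\quad(i=1,2),\qquad f=y+\operatorname{dist}(v,Q)^2+w^2+\Lambda z(c_1-c_2).\tag{4.1}$$
All trial points will have $\|u_i\|\ge1$ and bounded $y$. So $c_i$ may be smoothed near $u_i=0$. Likewise, the term $y$ may be continued outside the visited range to a smooth convex function with a minimiser, so that the problem has a solution.

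The rows of $A$ are orthonormal, and
$$\lambda=\Lambda z(1,-1)^T,\qquad\ell=y+\operatorname{dist}(v,Q)^2+w^2,\qquad Pg=\nabla\ell+\Lambda(c_1-c_2)\nabla z.$$
In particular, $\|Pg\|\ge1$. We call $\ell$ the *height*.

Every iterate will satisfy
$$c\in\{(h,0),(0,h)\},\qquad v\in Q,\qquad|w|\le1,\qquad|z|\le1.$$
Its violation $h$ will be so small that $h<\min\{h_{\max},1/2,1/\Lambda\}$ and (2.1) holds. Thus $\|Pg\|^2\le6$, and (G1), (G2) and (G5) hold as soon as the heights are bounded.

**Lemma 4.1.** *At such a point, let $t\in\ker A$ be nonzero, and suppose that $D=-g^Tt$ satisfies $2\bar\sigma\|t\|^3\le D\le1$. Then $t$ is the exact minimiser of (2.2) over $\ker A$ for some positive definite $H$ with $\|H\|\le28/D$.*

*Proof.* Put $q=-Pg-\sigma\|t\|t$. Then $q^Tt\ge D/2$. Also $\|q\|\le\frac32\|Pg\|$, since $\sigma\|t\|^2\le D/(2\|t\|)\le\frac12\|Pg\|$. The matrix
$$H=I-\frac{tt^T}{t^Tt}+\frac{qq^T}{q^Tt}$$
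is positive definite, and its norm is at most $1+27/D$. The equation $Ht=q$ gives optimality for the strictly convex function (2.2). ∎

We may therefore prescribe the steps. A step is described by $\delta\ge0$, $t_v$, $|t_w|$, $t_z$ and $\tau_1,\tau_2\ge0$, where unspecified data are zero. Its $u_i$-component is orthogonal to $u_i$ and has length $\tau_i$. The sign of $t_w$ is opposite to that of $w$, and $t_y=-\delta-2wt_w$. Then $\delta=-\nabla\ell^Td$, and
$$
\begin{aligned}
D&=\delta-\Lambda(c_1-c_2)t_z,\\
\ell(x+\alpha d)&=\ell(x)-\alpha\delta+\alpha^2t_w^2+\operatorname{dist}(v+\alpha t_v,Q)^2,\\
(1+c_i(x+\alpha d))^2&=(1+(1-\alpha)c_i)^2+\alpha^2\tau_i^2.
\end{aligned}\tag{4.2}
$$
We write $\tau$ for the $\tau_i$ of the violated constraint. Put $\varrho=(2\bar\sigma)^{-1/3}/10$. Two kinds of step satisfy the hypothesis of Lemma 4.1 when $\delta$ and $h$ are small.

- A *plain* step has $\delta>0$, $t_z=0$ and $\frac12\|t_v\|,|t_w|,\tau_i\le\varrho\delta^{1/3}$. Here $D=\delta$ and $\|t\|\le10\varrho\delta^{1/3}$.
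- A *tilted* step has $h>0$, $|t_z|=\sqrt h$, $\ \delta,|t_w|,\frac12\|t_v\|\le\sqrt h$ and $\tau_i^2\le6h/\gamma_h$. The sign of $t_z$ is opposite to that of $c_1-c_2$. Here $D=\delta+\Lambda h^{3/2}$ and $\|t\|\le12\sqrt{h/\gamma_h}$.

In a tilted step, the multiplier term cancels the part $\Lambda h^{3/2}$ of $D$. So $\delta$ can be very small without forcing $H$ to be correspondingly large.

We shall use three consequences of (4.2).

**(P1) Acceptance.** There is a constant $C_*$ with the following property. Suppose that $t_w=0$, $v+\alpha t_v\in Q$, $\alpha D\le\delta$ and $\alpha\delta^\omega\ge C_*h^\varsigma$. If the trial point is acceptable and all larger trial sizes are rejected, then $\alpha$ is accepted, the iteration is good, and the height falls by $\alpha\delta$. Indeed, (2.4) gives $\alpha\delta/2\le-m(\alpha)\le\alpha\delta$. For large $C_*$ this implies (2.5), (2.6) and $\rho\ge1$, and also $\alpha\ge\alpha^{\min}$.

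**(P2) Rejection.** If $h=0$, or if $\tau^2=2h/\gamma_h$, every trial point that does not lower the height is rejected. For $h=0$, (2.5) holds and (2.6) fails. For $h>0$, both acceptance tests fail, because
$$(1+(1-\alpha)h)^2+\alpha^2\tau^2\ge(1+h)^2-h^2(1+h)^2/\tau^2>(1+\beta h)^2.$$
For this $\tau$ and $\alpha\le\gamma_h/2$, the new violation lies in $[(1-\alpha)h,h]$.

**(P3) Bounces.** Let $v=(s,0)$ and $t_v=(-s,s')/\alpha$, where $0<s'\le s$ and $(1-\vartheta)^2s^2\ge\alpha\delta$. The trial size $\alpha$ moves $v$ to $(0,s')$. For $\alpha'\ge\alpha/\vartheta$,
$$\operatorname{dist}(v+\alpha't_v,Q)^2\ge(1-\vartheta)^2(\alpha's/\alpha)^2\ge\alpha'\delta.$$
Thus no larger trial size lowers the height. The same holds with the two coordinates of $v$ exchanged.

At a feasible point, take a small $\delta>0$ and
$$s=s(\delta):=\frac{\delta^{2/3}}{(1-\vartheta)^2\vartheta\varrho}.$$
Let $\alpha$ be the power of $\vartheta$ with $\vartheta\varrho\delta^{1/3}<s/\alpha\le\varrho\delta^{1/3}$. By (P1)–(P3), the resulting *plain bounce* is good, stays feasible, and lowers the height by $\alpha\delta\asymp\delta^{4/3}$.

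### 4.2. Slow descent and forced restoration

Choose a large constant $B$, then a large constant $K$, and let the scale $\nu$ be small in terms of both. Put
$$h_\nu=B\nu^a,\qquad W=\beta h_\nu.$$
Every step *at scale* $\nu$ below has $D\ge\nu$, and hence $\|H\|\le28/\nu$. Throughout, $\|v\|=o(\nu^{1/3})$.

A *placing step* is a plain step with $\delta\in[K\nu,2K\nu]$ and $t_w=0$, taken from a point with violation at most $h_\nu$. By (4.2), its unit trial point can be given any violation up to $B\nu^{2/3}$, in either constraint, and any $v\in Q$ of norm $o(\nu^{1/3})$. Since $a\varsigma>\omega$, (P1) shows that the unit step is good if its endpoint is acceptable.

Feasible points are always acceptable, and any drop of at least $K\nu$ is a sum of drops in $[K\nu,2K\nu]$. So placing steps lead to any acceptable pair (violation, height) that is at least $K\nu$ lower and has violation at most $B\nu^{2/3}$. We arrive with $v=0$, and call this *moving to* the pair.

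The filter has a *wall of width $s$ above $Y$* if it rejects all points with $h>s$ and $\ell\ge Y$. An entry with violation $h$ and height $Y$ creates a wall of width $\beta h$ above $Y$.

**Lemma 4.2.** *Start at a feasible point with $v=0$ and height $Y$, and let $L\ge2K\nu$. Suppose that all filter entries have violation at least $h_\nu$. In range III, suppose also that there is a wall of width $W$ above $Y-L-K\nu$. Then there is a sequence of $\gtrsim L\nu^{-b}$ good iterations at scale $\nu$ that keeps $h\le W$ and ends at a height in $[Y-L-K\nu,\,Y-L]$.*

*Proof.* All points with $h\le W$ are acceptable. In each range we begin with one placing step with $\delta=K\nu$. We then take steps that lower the height by at most $K\nu$ each, and by $\asymp\nu^b$ on average. We stop once the total drop reaches $L$.

*Range II.* Place $v$ at $(s(\nu),0)$, keeping $c=0$. Repeat plain bounces with $\delta=\nu$ and $s'=s$.

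*Range III.* Place $c$ at $(W,0)$. Let $\delta=K\nu$, and let $\alpha$ be the smallest power of $\vartheta$ that is at least $3W/(\varrho^2\delta^{2/3})$. Repeat the plain step with
$$\tau^2=W(2+2W-\alpha W)/\alpha.$$
By (4.2), the violation equals $W$ at size $\alpha$ and exceeds $W$ at all larger sizes, which the wall rejects. Since $W^{\varsigma-1}=(\beta B)^{\varsigma-1}\nu^{\omega-2/3}$,
$$\alpha\delta^\omega\ge3\varrho^{-2}W(K\nu)^{\omega-2/3}\ge C_*W^\varsigma$$
for large $K$. So (P1) applies, and the drop is $\alpha\delta\asymp\nu^{a+1/3}$.

*Range I.* Put $\chi=(\varsigma+1)/(\omega+1)\ge3/2$ and $\Phi=BW^\chi$. Let $\alpha$ be the power of $\vartheta$ with
$$\Phi\le(1-\vartheta)^2\alpha W<\Phi/\vartheta,$$
and put $s=\alpha\sqrt W$. Note that $\alpha\to0$ as $\nu\to0$. Place $v$ at $(s,0)$ and the violation at $W$. Then repeat the following cycle.

First take $\lfloor1/(2\alpha)\rfloor$ tilted bounces with $\delta=\Phi$, $s'=s$ and $\tau^2=2h/\gamma_h$. By (P2) and (P3), larger trial sizes are rejected and $h$ stays in $[W/2,W]$. Also
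$$\alpha D\lesssim\Phi\sqrt W,\qquad\alpha\Phi^\omega\ge\Phi^{\omega+1}/W=B^{\omega+1}W^\varsigma.$$
So (P1) applies, and each bounce lowers the height by $\alpha\Phi\asymp W^{2\chi-1}\asymp\nu^b$.

Then take one tilted unit step that resets $c$ to $(W,0)$ or $(0,W)$. This needs $\tau_i^2=2W+W^2\le6h$ for the chosen constraint. Set $\delta=\Phi+t_w^2$, so that the height falls by $\Phi$. Choose $t_w$ to solve
$$t_w^2=\tfrac12D-\tfrac16\sigma\|t\|^3 .$$
The left side is smaller at $t_w=0$ and larger at $t_w^2=\Phi+\Lambda h^{3/2}$. So a solution exists with $t_w^2=O(h^{3/2})$, and the step is indeed tilted. By (2.3), $-m(1)=\Phi$, whence $\rho=1$. Condition (2.5) holds because $\Phi^\omega\ge B^\omega W^\varsigma$.

A cycle has $\asymp1/\alpha$ iterations and lowers the height by $\asymp\Phi$, as required. During a cycle, $z$ moves by at most $2\sqrt W$, in a direction determined by the violated constraint. We choose that constraint so that $z$ initially moves towards zero. This keeps $|z|\le1$. ∎

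**Lemma 4.3.** *Consider a point with $v=0$, violation $h>0$ and height $Y$. Restoration can always be forced with $\|H\|\le28h^{-3/2}$. It can be forced at scale $\nu$ in the following cases:*

- *in ranges I and II, if $h=h_\nu$;*
- *in range III, if $h_\nu\le h=o(\nu^{2/3})$ and there is a wall of width $h$ above $Y-\nu$.*

*Proof.* Take the tilted step with $\delta=0$ and $\tau^2=2h/\gamma_h$. The height is constant along it, so (P2) rejects every trial point, while $\alpha^{\min}=\mu_\alpha\gamma_h>0$. This proves the first claim and the claim for range I.

In the other ranges use a plain step with $\delta=\nu$. Then
$$\alpha^{\min}\gtrsim\min\{1,\ h/\nu,\ h^\varsigma/\nu^\omega\},\tag{4.3}$$
with a constant independent of $B$.

In range II, take $t_v=(-\varrho\nu^{1/3},0)$ and $\tau^2=2h/\gamma_h=o(\nu^{2/3})$. By (4.2) and (P2), all sizes $\alpha\ge\nu^{1/3}/\varrho^2$ are rejected. Here $h/\nu\ge B$ and $h^\varsigma/\nu^\omega=B^\varsigma\nu^{1/3}$. So (4.3) shows that $\alpha^{\min}$ exceeds this threshold for large $B$.

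In range III, take $\tau=\varrho\nu^{1/3}$. All sizes $\alpha>3h/\tau^2$ increase the violation, and the wall rejects them. Here $h^\varsigma/\nu^\omega\ge B^{\varsigma-1}h\nu^{-2/3}$. So $\alpha^{\min}>3h/\tau^2$ for large $B$ and small $\nu$. ∎

### 4.3. Failure of global convergence

**Theorem 4.1.** *Let $\omega\ge1$ and $\varsigma>2$. In each of the following cases there is a run with positive definite matrices, exactly solved subproblems, $\sigma_k\in\{\sigma_0,\gamma_2\sigma_0\}$, and $\|P_kg_k\|\ge1$ for all $k$.*

1. *$\sum M_k^{-4/3}<\infty$. Here the objective is convex, the constraint is affine, and the iterates are feasible and converge to a non-KKT point.*
2. *$\liminf M_k^{a+b}/k>0$. Here restoration always returns the same feasible point.*
3. *$M_k\ge k^p$ for some $p>1/b'$. Here restoration, if it is called, returns the nearest feasible point. It is never called in ranges I and II.*

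*Proof.* In every case $M_k\to\infty$. At a feasible point with $v\in Q$ and $w=0$, the choice $H=I$ gives a good unit step that changes only $y$. By starting higher, we can prefix any number of such steps to a run. Hence it suffices to verify (G3) for large $k$.

**Case 1.** Minimise $y+\operatorname{dist}(v,Q)^2$ over $(v,y,z)$ subject to $z=0$. Plain bounces are available exactly as before. For large $k$, take the plain bounce with $\delta_k=28/M_k$, $s=s(\delta_k)$ and $s'=s(\delta_{k+1})$. Then $\|H_k\|\le M_k$ and
$$y_k-y_{k+1}\asymp M_k^{-4/3}.$$
So $y_k$ converges and $v_k\to0$, while $\|P_kg_k\|=1$.

In the other two cases we use problem (4.1) and the scales $\nu_j=\beta^{j/a}\nu_0$, with $\nu_0$ small. Write $h^{(j)}=h_{\nu_j}$, so that $h^{(j+1)}=\beta h^{(j)}$.

**Case 2.** Let $L$ be large. Let $x^\circ$ be a feasible point of height $L+3$ with $v=0$ and $w=z=0$. Restoration always returns $x^\circ$. Put $Y_j=\nu_0+\dots+\nu_j\le1$.

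Starting from $x^\circ$, move to $(h^{(0)},Y_0)$ and force restoration by the first claim of Lemma 4.3. Stage $j\ge1$ works at scale $\nu_j$ and treats the pairs
$$(h^{(j)},\ Y_j+ih^{(j)}),\qquad i=\lfloor1/h^{(j)}\rfloor,\dots,1,0,$$
in this order. For each pair we descend from $x^\circ$ through the distance $L$ by Lemma 4.2, move to the pair, and force restoration. For the first pair of the stage we omit the slow descent.

Each pair is acceptable. It satisfies the first inequality of (2.7) for entries of earlier stages, and the second for entries of its own stage. The last entry of the previous stage gives a wall of width $h^{(j)}$ above $Y_j-\nu_j$, as Lemma 4.3 requires. The first entry of stage $j$ gives a wall of width $\beta h^{(j)}$ above height $2$, as Lemma 4.2 requires. The heights are bounded.

Stage $j$ contains $\gtrsim L\nu_j^{-a-b}$ iterations. Hence every $k$ in stage $j+1$ satisfies
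$$\|H_k\|^{a+b}\le(28/\nu_{j+1})^{a+b}\le Ck/L,$$
with $C$ independent of $L$. For large $L$, this gives (G3) for all large $k$.

**Case 3.** We construct stages $j\ge1$, at scale $\nu_j$, with bounded heights and with $\gtrsim j^{-2}\nu_j^{-b'}$ iterations each. Since $pb'>1$ and $\nu_j$ decreases geometrically, this implies $\|H_k\|\le k^p$ for large $k$.

Suppose first that $b'=b$, which excludes range III. Stage $j$ consists of Lemma 4.2 with $L=j^{-2}$, followed by a placing step to a feasible point with $v=0$. No filter entry is ever made.

Now let $b'>b$, that is, $\omega/\varsigma>2/3$. This excludes range I. At scale $\nu=\nu_j$, let $J$ be the least integer such that
$$h^*:=\beta^{-J}h_\nu\ge B\nu^{\omega/\varsigma},$$
and put $\Gamma=\varrho^2\nu^{2/3}/6$. Then $h^*$ is nonincreasing in $j$, and
$$0\le J=O(\log(1/\nu)),\qquad\Gamma/h^*\asymp\nu^{-(b'-b)},\qquad h^*+JK\nu=o(\Gamma).$$

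At violation $h^*$, consider the plain step with $\delta=\nu$ and $|t_w|=\varrho\nu^{1/3}$. Since $-m(1)\le\nu$ and $B$ is large, (2.5) fails at $\alpha=1$. The trial point is feasible, so it is accepted and a filter entry is made. The height rises by $6\Gamma-\nu\ge5\Gamma$. We call this iteration a *lift*. It has $\rho<0$, and we set $\sigma=\bar\sigma$. The next iteration will be a placing step, which restores $\sigma_0$.

A *block* with base $Y$ moves in turn to the pairs
$$(h^*,\ Y-ih^*),\qquad0\le i<\lfloor\Gamma/h^*\rfloor,\tag{4.4}$$
and lifts from each of them, to a height of at least $Y+4\Gamma$. The next block has base $Y-\Gamma$.

In range II, every lift is followed by Lemma 4.2 with $L=\Gamma$.

In range III, we first build the required wall. For $1\le i\le J$, after the $i$th lift we move to
$$(\beta^ih^*,\ Y+iK\nu)\tag{4.5}$$
and force restoration. The entry $(\beta^{i-1}h^*,\,Y+(i-1)K\nu)$ supplies the wall needed in Lemma 4.3. Restoration normalises $u_1$ and $u_2$. This is the projection onto the feasible set, its length equals the violation, and it preserves the height. After these $J$ restorations there is a wall of width $\beta h_\nu$ above $Y+\Gamma$. Each remaining lift of the block is followed by Lemma 4.2 with $L=\Gamma$.

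It remains to check acceptability. A pair (4.4) lies below each earlier entry by at least that entry's violation, so it satisfies the second inequality of (2.7). A pair (4.5) satisfies the first inequality for all earlier entries of the form (4.4), and for those of the form (4.5) in its own block. An entry (4.5) of an earlier block, with parameter $\Gamma'\ge\Gamma$, has height at least $Y+\Gamma'$ and violation $o(\Gamma')$. So the second inequality holds for it.

Since $J=o(\Gamma/h^*)$, a block contains $\gtrsim(\Gamma/h^*)\,\Gamma\nu^{-b}\asymp\Gamma\nu^{-b'}$ iterations. Let stage $j$ consist of $\lceil j^{-2}/\Gamma\rceil$ blocks. It has the required length, and it lowers the base by at most $j^{-2}+\Gamma$. These amounts are summable over $j$, so the heights are bounded. ∎

## 5. Conclusion and discussion

The boundedness of $H_k$ assumed in [8] can be relaxed, but not to the condition $\sum1/M_k=\infty$ known for trust-region methods. Under Assumptions G, the exact condition for affine constraints and a feasible start is $\sum M_k^{-4/3}=\infty$. For nonlinear constraints and $\omega\le5$, it is $\liminf M_k^{a+b}/k=0$.

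The results also compare choices of the switching exponents. For $\omega=1$, the critical growth exponent is $3/(2\varsigma+2)$ with arbitrary restoration and $3/(2\varsigma)$ with local restoration. On the line $2\varsigma=3\omega+1$ with $1<\omega\le5$, the two exponents take their largest possible values, $1/2$ and $3/4$.

Several questions remain. We have not decided the endpoint $p=1/b'$ for local restoration. For $\omega>5$ and nonlinear constraints, the counterexamples stand, but the matching convergence results are proved only for bounded $\sigma_k$. The examples contain a piecewise quadratic term, so smoother problems may admit faster growth for some parameters. Finally, their matrices are chosen adversarially, and we make no claim that a particular quasi-Newton update produces them.

## References

[1] C. Cartis, N.I.M. Gould and Ph.L. Toint, Adaptive cubic regularisation methods for unconstrained optimization. Part I: motivation, convergence and numerical results, *Math. Program.*, 127 (2011), 245–295.

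[2] N. Dimou and M.J. O'Neill, A sequential cubic programming method with second-order complexity guarantees for equality constrained optimization, arXiv:2604.02747, 2026.

[3] Y. Diouane, M.L. Habiboullah and D. Orban, Complexity of trust-region methods in the presence of unbounded Hessian approximations, arXiv:2408.06243, 2024.

[4] R. Fletcher, S. Leyffer and Ph.L. Toint, On the global convergence of a filter-SQP algorithm, *SIAM J. Optim.*, 13 (2002), 44–59.

[5] G.N. Grapiglia, J. Yuan and Y. Yuan, On the convergence and worst-case complexity of trust-region and regularization methods for unconstrained optimization, *Math. Program.*, 152 (2015), 491–520.

[6] F. Jarre and Ph.L. Toint, Simple examples for the failure of Newton's method with line search for strictly convex minimization, *Math. Program.*, 158 (2016), 23–34.

[7] W.F. Mascarenhas, Newton's iterates can converge to non-stationary points, *Math. Program.*, 112 (2008), 327–334.

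[8] Y. Pei, J. Wang, S. Song, Q. Gao and D. Zhu, A line search filter sequential adaptive cubic regularisation algorithm for nonlinearly constrained optimization, arXiv:2409.04784, 2024.

[9] M.J.D. Powell, On the global convergence of trust region algorithms for unconstrained minimization, *Math. Program.*, 29 (1984), 297–303.

[10] J. Rieussec and F. Bastin, Structural conditions on trust-region radius updates. Part I: first-order convergence and complexity, arXiv:2606.30202, 2026.

[11] Ph.L. Toint, Global convergence of a class of trust-region methods for nonconvex minimization in Hilbert space, *IMA J. Numer. Anal.*, 8 (1988), 231–252.

[12] A. Wächter and L.T. Biegler, Line search filter methods for nonlinear programming: motivation and global convergence, *SIAM J. Optim.*, 16 (2005), 1–31.
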